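\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Cycles in a Mean-field Game of Optimal Investment]{Endogenous Cycles and an Asymptotically Sharp Stability Threshold for a Mean-field Game of Optimal Investment near Zipf's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long-run behavior of a discounted mean-field game of optimal investment. Capacities are controlled geometric Brownian motions, and a firm of size $x$ earns $x^aq^{-\beta}$, where $q$ is the population average of $x^a$. The game is potential and Lasry--Lions monotone. We fix arbitrary positive values of the discount rate, the depreciation rate and $\beta$. We then let $a\uparrow2$, while the Pareto exponent $\zeta>1$ of stationary revenues tends to one so that
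$R=\beta\,(\frac a{2-a})^2(1-\frac1\zeta)\log\frac1{2-a}$
stays bounded. Although the model contains no lag, in this limit the rescaled logarithm of the price obeys Wright's delay equation with parameter $R$. For fixed $R<\pi/2$ and $a$ close enough to $2$, every equilibrium converges to the stationary one. For fixed $R>\pi/2$ and $a$ close enough to $2$, there is a non-constant periodic equilibrium, and every industry that starts with at least a prescribed fraction of excess output oscillates forever.
\end{abstract}
\maketitle

\noindent\textbf{AMS 2020:} 49N80; 91A16; 34K13; 91B55; 91B70.

\section{Introduction}

In this paper we ask whether an industry made of a continuum of firms, hit only by independent shocks, settles down to its stationary equilibrium. We work in the mean-field game of optimal investment of Calvia, Federico, Ferrari and Gozzi \cite{CFFG}. The capacity $X$ of a firm depreciates at rate $\delta$, has proportional volatility $\sigma$, and can be raised at a quadratic cost. Profits are discounted at rate $\rho$, and Dixit--Stiglitz preferences lead to the revenue $X^aq^{-\beta}$, with $q=\E[X^a]$.

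This revenue is derived in \cite{CFFG} for general $a$, and the game is solved there for $a=1$. In that case all firms invest at the same rate, $\sigma$ has no aggregate effect, and $q$ converges monotonically to its stationary value if $\beta<1+\rho/\delta$. When $a\neq1$, investment depends on size, and the state of the industry is the whole distribution of firms.

We show that in this case convergence can fail, whatever the discount rate, and we locate the transition in an asymptotic regime. For $1<a<2$, stationary revenues have a Pareto tail with exponent $\zeta=(1+2\delta/\sigma^2)/a$, provided that $\zeta>1$. The limit $\zeta=1$ is Zipf's law, which is close to what is observed for firm sizes \cite{Axtell}. Set
\begin{equation}\label{eq:R}
R:=\beta\Bigl(\frac a{2-a}\Bigr)^2\Bigl(1-\frac1\zeta\Bigr)\log\frac1{2-a}.
\end{equation}
Fix $\rho,\delta,\beta>0$ and a value $R>0$, take $a$ sufficiently close to $2$, and let \eqref{eq:R} determine $\sigma$. Each initial distribution with a finite moment of order $a$ then generates exactly one equilibrium. In the long run, the rescaled logarithm of its price is an approximate solution of Wright's equation
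\begin{equation}\label{eq:wright}
y'(\tau)=R\bigl(1-e^{y(\tau-1)}\bigr).
\end{equation}

If $R<\pi/2$, every equilibrium converges to the stationary one (Theorem~\ref{th:stable}). If $R>\pi/2$, the game has an exactly periodic, non-constant equilibrium. Moreover, every equilibrium whose initial output exceeds the stationary level by a prescribed fraction follows the limit cycle of \eqref{eq:wright} forever (Theorem~\ref{th:cycles}). Along these cycles the price moves by a relative amount of order $2-a$, while gross investment moves by a factor that does not shrink as $a\uparrow2$.

The proof has three steps. First, a comparison argument shows that firms facing a slowly varying price invest almost as if the current price were permanent. Second, we reverse time and weight firms by their contribution to gross investment. The firms that matter turn out to have left the bulk of the distribution an almost deterministic time earlier, and their weight depends on the price at that date. This is the origin of the delay. Third, a priori estimates bring every equilibrium into the range where this approximation holds. We can then use the known dynamics of \eqref{eq:wright}, including the computer-assisted proofs of Wright's and Jones' conjectures \cite{BJ,Jaq}.

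We now describe the closest earlier work. Mean-field games were introduced in \cite{LL,HMC}, and their use in macroeconomics is surveyed in \cite{ABLLM}. For monotone games on the torus, convergence to the stationary state is proved in \cite{CLLP} without discounting and in \cite{CP} for small discount rates. H\"ofer \cite{Hofer} treats every discount rate, for potential games on the torus with quadratic cost and additive noise. He shows that all limit points of an equilibrium are stationary, which excludes cycles. Our game is potential, has quadratic cost and is also monotone, so this conclusion does not extend to geometric dynamics on the half-line. The oscillating and non-convergent solutions of \cite{Cirant,Masoero} arise from non-monotone couplings.

In growth theory, concave models with several capital goods can have optimal cycles \cite{BN}, even under small discounting \cite{BR}. Investment cycles caused by a postulated gestation lag go back to Kalecki \cite{Kalecki}; see \cite{AZ} for an optimizing version. Here each firm has one state variable, there is one price, and the lag is derived rather than assumed.

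Luttmer \cite{Luttmer} and Gabaix, Lasry, Lions and Moll \cite{GLLM} showed that random growth with a heavy tail makes transitions slow. In our model the same slowness, combined with the price feedback, prevents convergence. The fluctuations studied in \cite{CG} have a different source, namely shocks to finitely many large firms.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:opt} studies the problem of a single firm. The delay is derived in Section~\ref{sec:delay}. Equilibria and their long-run behavior are treated in Section~\ref{sec:eq}.

\subsection{Notation}
The parameters $\rho,\delta,\beta>0$ and a bound $\bar R\ge1$ are fixed. We write
\[
\ep:=2-a,\quad \nu:=\frac{\sigma^2}2,\quad \mu:=\delta+\nu,\quad \alpha:=\frac\mu\nu=a\zeta,\quad c:=\nu a(\alpha-a),\quad D:=\frac{\log(1/\ep)}{\mu\ep},
\]
so that $R=a\beta cD/\ep$. Constants $C,C_0,L_0$ depend only on $\rho,\delta,\beta,\bar R$, and further dependence is shown by subscripts. The letter $M$ denotes constants that may depend on all the data, including $\ep$. Both $C$ and $M$ may change from line to line. Time is denoted by $t$, and rescaled time by $\tau=t/D$.

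\section{The stochastic model}\label{sec:model}

We work on a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ atomless and with a Brownian motion $B$. The set $\cU$ of admissible controls consists of the non-negative progressively measurable processes with $\|u\|^2:=\E\int_0^\infty e^{-\rho t}u_t^2\dd t<\infty$. Capacity evolves as
\[
\mathrm dX_t=(u_t-\delta X_t)\dd t+\sigma X_t\dd B_t,\qquad X_0=\xi,
\]
that is,
\begin{equation}\label{eq:sol}
X_t=Y_t\xi+\int_0^t\frac{Y_t}{Y_r}u_r\dd r,\qquad Y_t:=e^{\sigma B_t-\mu t}.
\end{equation}
Note that $\E[Y_t^s]=e^{-\nu s(\alpha-s)t}$, and in particular $\E[Y_t^a]=e^{-ct}$. The next two assumptions are always in force.

\begin{assumption}
The initial condition $\xi$ is $\mathcal F_0$-measurable and positive, and $\E[\xi^a]<\infty$.
\end{assumption}

\begin{assumption}\label{hp:regime}
We have $\zeta>1$ and $R\le\bar R$, and $\ep>0$ is small enough in terms of $\rho,\delta,\beta,\bar R$.
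\end{assumption}

It follows that $0<\alpha-a\le\ep^2$, that $\nu$ is close to $\delta$, and that $0<c<\min(1,\rho/\beta)$. We call $q_t:=\E[X_t^a]$ the \emph{output} and $I_t:=a\E[X_t^{a-1}u_t]$ the \emph{gross investment}, measured in units of output.

\begin{lemma}\label{lem:mom}
For $u\in\cU$ and $t\geq0$ we have $\E[\sup_{s\le t}X_s^a]<\infty$ and
\begin{equation}\label{eq:tail}
e^{-\rho t}q_t\le C(q_0+\|u\|^a)e^{-\rho\ep t/2}.
\end{equation}
Moreover, $q$ is absolutely continuous and
\begin{equation}\label{eq:q}
\dot q_t=I_t-cq_t .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:sol} and H\"older's inequality, since $a<2$ and $\xi$ is independent of $Y$. As $Y_t/Y_r$ is independent of $u_r$, Minkowski's inequality gives $q_t^{1/a}\le q_0^{1/a}+\rho^{-1/2}e^{\rho t/2}\|u\|$, whence \eqref{eq:tail}. It\^o's formula gives \eqref{eq:q}.
\end{proof}

Given a positive measurable function $p$, the firm maximizes
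\[
J_p(\xi,u):=\E\int_0^\infty e^{-\rho t}\Bigl(p_tX_t^a-\frac12u_t^2\Bigr)\dd t\in(-\infty,+\infty].
\]

\begin{definition}
A pair $(\widehat u,\widehat q)$ is an \emph{equilibrium} starting from $\xi$ if $\widehat u$ maximizes $J_p(\xi,\cdot)$ over $\cU$ for $p=\widehat q^{\,-\beta}$, and $\widehat q$ is the output generated by $\widehat u$. It is \emph{stationary} if the law of $X_t$ is constant, and \emph{periodic} if this law is periodic in $t$.
\end{definition}

\subsection{The economic foundation}
Suppose that the elasticity of substitution is $s>1$ and that a firm of size $x$ has unit cost $x^{-k}$. The computation in \cite[Section~2.1]{CFFG} gives a profit proportional to $x^aq^{-\beta}$, with $a=k(s-1)$ and $\beta=s/(s-1)$. The constant of proportionality can be absorbed in the unit of capacity. Thus every pair with $1<a<2$ and $\beta>1$ comes from this model.

The coupling is monotone in the sense of \cite{LL}, because $q\mapsto q^{-\beta}$ is decreasing. It is also potential. Indeed, if $U'(q)=q^{-\beta}$, the concavity of $U$ shows that an equilibrium maximizes $\int_0^\infty e^{-\rho t}\bigl(U(q_t)-\frac12\E[u_t^2]\bigr)\dd t$.

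\section{The optimization problem}\label{sec:opt}

Since $a>1$, the firm's problem is not concave. We study it by comparison with problems whose solutions are known.

\subsection{Verification and comparison}
A \emph{reward} is a measurable function with $|f(t,x)|\le M(1+x^a)$. Let $v^f(t,x)$ be the value, discounted to time $t$, of the problem in which $f$ replaces $p_tx^a$. It is finite by \eqref{eq:tail}. Set
\[
\cH v:=-v_t+\rho v-\tfrac12v_x^2+\delta xv_x-\nu x^2v_{xx}.
\]

\begin{lemma}\label{lem:ver}
Let $v$ be continuous, convex and non-decreasing in $x$, with $0\le v\le M(1+x^a)$. Suppose that $v$ is $C^{1,2}$ except at one time at most, that $v_{xx}$ is locally bounded, and that $f:=\cH v$ is a reward. Then $v=v^f$, and the feedback $v_x$ gives the essentially unique optimal control.
\end{lemma}

\begin{proof}
By convexity, $w:=v_x$ satisfies $0\le w\le M(1+x^{a-1})$. By It\^o's formula and Lemma~\ref{lem:mom}, the payoff of any $u\in\cU$ equals
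\[
\E[v(0,\xi)]-\frac12\E\int_0^\infty e^{-\rho t}\bigl(u_t-w(t,X_t)\bigr)^2\dd t .
\]
The feedback defines a positive process through the pathwise equation
\begin{equation}\label{eq:ode}
\frac{\mathrm d}{\mathrm dt}\frac{X_t}{Y_t}=\frac{w(t,X_t)}{Y_t}.
\end{equation}
Since $ax^{a-1}w\le M+cx^a/2$, It\^o's formula gives $\sup_t\E[X_t^a]<\infty$. Hence the feedback control is admissible. Other starting times are treated in the same way.
\end{proof}

By \eqref{eq:ode}, the path $X$ increases with the feedback and with the initial condition. The next lemma uses the lattice argument of monotone comparative statics \cite{Topkis}.

\begin{lemma}\label{lem:comp}
If $f^1-f^2$ is non-decreasing in $x$ at all times $t\ge t_0$, then so is $v^{f^1}-v^{f^2}$.
\end{lemma}

\begin{proof}
Let $X,X'$ start from $x>x'$, with controls $u,u'$ and the same noise. The ratios $X/Y$ and $X'/Y$ are absolutely continuous. Hence $X\vee X'$ and $X\wedge X'$ are the paths from $x$ and $x'$ obtained by exchanging the two controls on $\{X<X'\}$. The total cost is unchanged, and
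\[
f^1(t,X\vee X')+f^2(t,X\wedge X')\ge f^1(t,X')+f^2(t,X).
\]
Optimizing over $u,u'$ gives $v^{f^1}(t,x)+v^{f^2}(t,x')\ge v^{f^1}(t,x')+v^{f^2}(t,x)$.
\end{proof}

From now on, a \emph{price} is a positive, bounded, locally Lipschitz function $p$. We write $v^p$ for its value function and $w^p:=v^p_x$. Multiplying $X$ and $u$ by $\ell$ shows that
\begin{equation}\label{eq:scale}
v^{\kappa p}(t,x)=\ell^2v^p(t,x/\ell),\qquad \kappa=\ell^\ep .
\end{equation}

\begin{proposition}\label{pr:opt}
Let $p$ be a price.
\begin{enumerate}
\item[(i)] The function $v^p$ is $C^{1,2}$ and solves $\cH v^p=p_tx^a$. The feedback $w^p$ gives the essentially unique optimal control.
\item[(ii)] The feedback $w^p$ is non-decreasing in $p$ and in $x$, and $x^{1-a}w^p$ is non-increasing in $x$.
\item[(iii)] If uniformly bounded prices converge pointwise to $p$, then their feedbacks converge locally uniformly. For fixed $\xi$, so do the continuous functions $q$ and $I$.
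\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:sol}, $v^p$ is convex and non-decreasing in $x$. By \eqref{eq:tail}, we have $0\le v^p\le M(1+x^a)$, and nearly optimal controls are bounded in norm. Using \eqref{eq:tail} again, $v^p(t,x)$ is jointly continuous in $(t,x,p)$ for the convergence in (iii).

By dynamic programming \cite{FS}, $v^p$ is a viscosity solution of $\cH v=p_tx^a$. On a compact cylinder this equation is uniformly parabolic and $v^p$ is Lipschitz in $x$, so the square may be truncated. Then $v^p$ coincides with the classical solution of the Cauchy--Dirichlet problem with the same boundary values. Lemma~\ref{lem:ver} completes the proof of (i).

Derivatives of convergent convex differentiable functions converge. Hence (iii) follows from \eqref{eq:ode} and dominated convergence.

Monotonicity in $p$ is given by Lemma~\ref{lem:comp}. For $\kappa>1$ we have $\cH(\kappa v^p)=\kappa p_tx^a-\frac12\kappa(\kappa-1)(w^p)^2$, so Lemmas~\ref{lem:ver} and~\ref{lem:comp} give $w^{\kappa p}\ge\kappa w^p$. By \eqref{eq:scale} this reads $\ell^{a-1}w^p(t,x/\ell)\ge w^p(t,x)$ for $\ell>1$, which proves (ii).
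\end{proof}

Consider any feedback with the two monotonicity properties in $x$ stated in (ii). By \eqref{eq:ode}, the derivative of $(X/Y)^\ep$ is $\ep Y^{-\ep}X^{1-a}w(t,X)$, which is non-increasing in $X$. Therefore two paths with the same noise and $X_0\ge X_0'$ satisfy
\begin{equation}\label{eq:contr}
0\le X_t^\ep-(X'_t)^\ep\le (X_0Y_t)^\ep .
\end{equation}

\subsection{Constant and slowly varying prices}
For a constant price $k$, write $V^k(x)$ for the value and $W^k(x)$ for the feedback. Let $V:=V^1$, $W:=W^1$ and $x_*:=(8/\rho^2)^{1/\ep}$. The following estimates are uniform in $\ep$.

\begin{lemma}\label{lem:W}
We have $W(x)\ge C^{-1}x^{a-1}$ for $x>0$, and $W(x)\le Cx^{a-1}$ for $x\ge x_*$. Moreover, for all $k,x>0$,
\begin{equation}\label{eq:key}
0\le W^k-xW^k_x\le W^k\le C_0\bigl(W^kW^k_x+akx^{a-1}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The function $\bar v:=(2x^a+x_*^a)/\rho$ satisfies $\cH\bar v-x^a\ge x^a+x_*^a-x_*^\ep x^{a-\ep}\ge0$. Hence $V\le\bar v$ by It\^o's formula. By convexity, $W(x)\le V(2x)/x\le9x^{a-1}/\rho$ for $x\ge x_*$.

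Let $(X,u)$ be optimal from $x$. The function $J_1(\cdot,u)$ is $C^2$ and touches $V$ from below at $x$. Since $X\ge xY$, we obtain
\begin{gather*}
W(x)=a\E\int_0^\infty e^{-\rho t}X_t^{a-1}Y_t\dd t\ge\frac{ax^{a-1}}{\rho+c},\\
W'(x)\ge a(a-1)\E\int_0^\infty e^{-\rho t}X_t^{-\ep}Y_t^2\dd t .
\end{gather*}
If $x\le x_*$, then by \eqref{eq:scale}
\[
n:=\rho\,\E\int_0^\infty e^{-\rho t}X_t^a\dd t=\rho\bigl(J_2(x,u)-J_1(x,u)\bigr)\le\rho\, 2^{2/\ep}V(x)\le3\cdot2^{2/\ep}x_*^a,
\]
so $n^{\ep/a}\le C$. Jensen's inequality for the probability $\rho e^{-\rho t}\dd t\otimes\mathbb P$ now gives
\[
W'(x)\ge a(a-1)\rho^{-1}n^{-\ep/a}e^{-2\mu/\rho}\ge C^{-1}.
\]
The last inequality in \eqref{eq:key} thus holds for $k=1$ on both sides of $x_*$. It extends to all $k$ by \eqref{eq:scale}. The other two inequalities follow from Proposition~\ref{pr:opt}(ii).
\end{proof}

\begin{proposition}\label{pr:slow}
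Let $p,P$ be prices, with $P\in C^1$ and $|\dot P|\le\ep gP$ for a constant $g\le1/(2C_0)$. Set $\bar m:=1-C_0g$.
\begin{enumerate}
\item[(i)] If $p\le P$ on $[t_0,\infty)$, then $w^p(t,\cdot)\le W^{P_t/\bar m^2}$ for $t\ge t_0$.
\item[(ii)] If $p\ge P$ on $[t_0,t_1]$, then $w^p(t,\cdot)\ge W^{m_t^2P_t}$ for $t_0\le t<t_1$, where
$m_t:=\bar m\bigl(1-e^{-\ep(t_1-t)/(2C_0)}\bigr)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a positive $C^1$ function $m$ of time, let $k:=m^2P$ and $v:=V^k/m$. Then $\cH v=-v_t+mPx^a+\frac{m-1}{2m^2}(W^k)^2$. Using \eqref{eq:scale}, we get
\begin{equation}\label{eq:res}
\begin{split}
m^2\partial_x(\cH v-Px^a)={}&\dot mW^k-\frac1\ep\Bigl(2\dot m+m\frac{\dot P}P\Bigr)(W^k-xW^k_x)\\
&+(m-1)\bigl(W^kW^k_x+akx^{a-1}\bigr).
\end{split}
\end{equation}
For bounded $k$ we have $V^k\le Mk(1+x^a)$. Convexity in $k$ and in $x$ then gives $0\le\partial_kV^k\le M(1+x^a)$ and $W^k\le Mk(1+x^{a-1})$. Hence $\cH v$ is a reward whenever $m$ and $\dot m$ are bounded.

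For (i), take $m\equiv1/\bar m$. By \eqref{eq:key}, the right-hand side of \eqref{eq:res} is at least $\bigl((m-1)/C_0-mg\bigr)W^k=0$. Lemmas~\ref{lem:ver} and~\ref{lem:comp} give $w^p\le W^k/m\le W^k$.

For (ii), take $m=m_t$ and extend $v$ continuously by zero after $t_1$. Before $t_1$ we have $\dot m\le0$ and $m\le1$, so the right-hand side of \eqref{eq:res} is at most $\bigl(2|\dot m|/\ep+g-(1-m)/C_0\bigr)W^k=0$. Thus $p_tx^a-\cH v$ is non-decreasing in $x$ for all $t\ge t_0$. The same lemmas give $w^p\ge W^k/m\ge W^k$.
\end{proof}

\section{The response of investment to the price}\label{sec:delay}

\subsection{The stationary equilibrium}
Let $h(z):=e^{-z}W(e^z)$, which is decreasing, and let $H(z):=\nu^{-1}\int_z^\infty h$. At price one, $Z=\log X$ solves
\begin{equation}\label{eq:Z}
\mathrm dZ_t=(h(Z_t)-\mu)\dd t+\sigma\dd B_t .
\end{equation}
By Lemma~\ref{lem:W} there is $z_1\in[0,C/\ep]$ such that
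\begin{equation}\label{eq:h}
h(z)\ge C^{-1}e^{-\ep z}\quad(z\in\R),\qquad h(z)\le\min(Ce^{-\ep z},\mu/2)\quad(z\ge z_1).
\end{equation}
Thus \eqref{eq:Z} is reversible with respect to its unique invariant law $\lambda(\mathrm dz)\propto e^{-\alpha z-H(z)}\dd z$. Under $\lambda$, the variable $e^{aZ}$ has a Pareto tail of exponent $\zeta$ and a finite mean $S$. Integration by parts gives $\int h\dd\lambda=\mu$, and shows that
\[
\lambda^*(\mathrm dz):=\frac a{cS}\,e^{az}h(z)\,\lambda(\mathrm dz)
\]
is a probability. It weights firms by their share of gross investment.

By \eqref{eq:scale}, stationary output at price $k$ is $Sk^{a/\ep}$. Hence there is exactly one stationary equilibrium in law, determined by $\bar q=S\bar p^{a/\ep}$ and $\bar p=\bar q^{-\beta}$.

\begin{lemma}\label{lem:back}
Let $Z^*$ solve \eqref{eq:Z} with $Z^*_0\sim\lambda^*$. Then
\begin{gather}
\sup_{0\le s\le2D}\E\exp\Bigl(\frac\ep6\bigl|Z^*_s-\mu(D-s)^+\bigr|\Bigr)\le C,\label{eq:fluid}\\
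\E\exp\Bigl(-\ep\int_0^th(Z^*_s)\dd s\Bigr)\le C\ep^{t/(7D)-1},\qquad t\ge0.\label{eq:kill}
\end{gather}
Moreover, $\int e^{\ep|z|}\dd\lambda\le C$ and $cS\le e^{C/\ep}$.
\end{lemma}

\begin{proof}
By \eqref{eq:h}, we have $\int e^{-\ep z}\dd\lambda\le C\int h\dd\lambda\le C$ and $\lambda([z_1+s,\infty))\le e^{-\alpha s/2}$ for $s\ge0$. Hence $\int e^{\ep|z|}\dd\lambda\le C$.

The function $e^{-H}$ is a distribution function, and $\lambda^*\propto e^{-(\alpha-a)z}\dd(e^{-H})$. Put $r:=\ep(z-\mu D)$, so that $e^{-\ep z}/\ep=e^{-r}$. By \eqref{eq:h}, $H\ge C^{-1}e^{-r}$ everywhere and $H\le Ce^{-r}$ for $r\ge0$. Therefore $\int e^{3|r|/4}\dd(e^{-H})\le C$. Since $\alpha-a\le\ep/4$, it follows that
\begin{equation}\label{eq:start}
\E\exp\Bigl(\frac\ep2|Z^*_0-\mu D|\Bigr)\le C.
\end{equation}
The bound on $cS$ follows from
\[
\frac{a\mu}{cS}=\int e^{-az}\dd\lambda^*\ge C^{-1}\int e^{-\alpha z}\dd(e^{-H})\ge C^{-1}e^{-\alpha z_1-H(z_1)}\ge e^{-C/\ep}.
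\]

The density of $\lambda^*$ with respect to $\lambda$ is increasing. We may thus take a stationary solution $\bar Z\le Z^*$ with the same noise. By \eqref{eq:contr} and $h\ge0$,
\[
0\le Z^*_s-\max\bigl(Z^*_0-\mu s+\sigma B_s,\ \bar Z_s\bigr)\le\ep^{-1}\log2 .
\]
Now \eqref{eq:fluid} follows from H\"older's inequality, \eqref{eq:start}, the bound on $\lambda$ and $\ep^2D\le C$.

Finally, the variable in \eqref{eq:kill} equals $e^{\ep(Z_0^*-Z_t^*)}Y_t^\ep$ and is at most one. It is therefore at most $(e^{\ep Z^*_0}Y_t^\ep e^{-\ep\bar Z_t})^{1/6}$. By H\"older's inequality its mean is at most $C\ep^{-1/6}e^{-\ep\mu t/7}$, and $e^{-\ep\mu D}=\ep$.
\end{proof}

\subsection{The endogenous delay}
We first consider firms that treat the current price $\bar pe^{\ep\chi_t}$ as permanent, where $\chi$ is a given continuous function. In the variable $Z=\log(X/\bar p^{1/\ep})$, their dynamics and their normalized gross investment $G=I/(c\bar q)$ are
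\begin{equation}\label{eq:qs}
\mathrm dZ_t=(h(Z_t-\chi_t)-\mu)\dd t+\sigma\dd B_t,\qquad G_t=\frac a{cS}\E\bigl[e^{aZ_t}h(Z_t-\chi_t)\bigr].
\end{equation}
Adding a constant $d$ to both $\chi$ and $Z$ multiplies $G$ by $e^{ad}$.

\begin{lemma}\label{lem:forget}
Let $K\ge0$ and $\chi\le K$. Let $Z,Z'$ solve \eqref{eq:qs} on $[0,\infty)$, with normalized gross investments $G,G'$. Then
\[
G_t\le G'_t+C_K\bigl(1+e^{C/\ep}\,\E[e^{aZ_0}]\bigr)\ep^{t/(7D)-2}.
\]
The factor in parentheses can be omitted if the law of $Z_0-K$ is stochastically dominated by $\lambda$.
\end{lemma}

\begin{proof}
Use the same noise for both processes. The function $F(z):=e^{az}h(z-\chi_t)$ is increasing, and $F(z')\ge e^{-a(z-z')}F(z)$ for $z'\le z$. By \eqref{eq:contr} and Bernoulli's inequality,
\[
F(Z_t)-F(Z'_t)\le\frac a\ep\Psi,\qquad\Psi:=e^{(a-\ep)Z_t}h(Z_t-\chi_t)\,e^{\ep Z_0}Y_t^\ep .
\]
Since $a-\ep\ge1$, the variable $\Psi$ increases with $\chi$ and with $Z_0$. To bound its mean we may therefore take $\chi\equiv K$, and after a shift $K=0$.

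Let $\psi(z)$ be the mean of $\Psi$ when $Z_0=z$. We have $\Psi=e^{aZ_t}h(Z_t)\exp(-\ep\int_0^th(Z_s)\dd s)$, so reversibility and \eqref{eq:kill} give
\[
\frac a{cS}\int\psi\dd\lambda\le C\ep^{t/(7D)-1}.
\]
As $\psi$ is non-decreasing, this proves the last claim.

Because $h$ is decreasing, the distance between two solutions does not increase. Hence $e^{-az}\psi(z)$ is non-increasing. By Lemma~\ref{lem:back}, there is $z_0\ge-C/\ep$ with $\lambda([z_0,\infty))\ge1/2$. Then $\psi(z)\le2(1+e^{a(z-z_0)})\int\psi\dd\lambda$, which proves the first claim.
\end{proof}

\begin{lemma}\label{lem:delay}
Let $\chi_t=\theta\phi(t/D)$ on $[-2D,0]$, with $0<\theta\le1$ and $\|\phi\|_{C^2}\le K$. Let $Z$ solve \eqref{eq:qs} with $Z_{-2D}-\chi_{-2D}\sim\lambda$. If $\ep$ is small in terms of $K$, then
\[
|\log G_0-a\chi_{-D}|\le\frac{C_K\theta}{\log(1/\ep)}.
\]
\end{lemma}

\begin{proof}
Let $\bar Z$ be a stationary solution of \eqref{eq:Z}. Girsanov's theorem, applied to $Z-\chi$, gives
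\[
G_0=e^{a\chi_0}\frac a{cS}\E\bigl[e^{a\bar Z_0}h(\bar Z_0)\mathcal E\bigr],\qquad
\log\mathcal E:=-\frac1\sigma\int_{-2D}^0\dot\chi\dd B-\frac1{2\sigma^2}\int_{-2D}^0\dot\chi^2\dd t .
\]
Thus $G_0=e^{a\chi_0}\E^*[\mathcal E]$, where $\mathbb P^*$ has density $\frac a{cS}e^{a\bar Z_0}h(\bar Z_0)$. By reversibility, under $\mathbb P^*$ the process $Z^*_s:=\bar Z_{-s}$ solves \eqref{eq:Z} with initial law $\lambda^*$ and some Brownian motion $B^*$.

Put $g_s:=\dot\chi_{-s}$. Integration by parts gives $\int\dot\chi\dd\bar Z=-\int g\dd Z^*$. Also, $\int\dot\chi\,(h(\bar Z)-\mu)\dd t=\int g\,(\mathrm dZ^*-\sigma\dd B^*)$. Therefore
\[
\log\mathcal E=\frac1\nu\int_0^{2D}g\dd Z^*-\frac1\sigma\int_0^{2D}g\dd B^*-\frac1{2\sigma^2}\int_0^{2D}g^2\dd s .
\]
Write $Z^*_s=\mu(D-s)^++\Delta_s$. The deterministic part contributes $-\alpha(\chi_0-\chi_{-D})$ to the first term. Since $|g|\le\theta K/D$ and $|\dot g|\le\theta K/D^2$,
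\[
\Bigl|\int_0^{2D}g\dd\Delta\Bigr|\le\frac{\theta K\mu\,\ep}{\log(1/\ep)}\Bigl(|\Delta_0|+|\Delta_{2D}|+\frac1D\int_0^{2D}|\Delta_s|\dd s\Bigr),\qquad\int_0^{2D}g^2\dd s\le\frac{2\theta^2K^2}D .
\]
Using \eqref{eq:fluid} and $D\ge\log^2(1/\ep)$, we conclude that
\[
\log\mathcal E=-\alpha(\chi_0-\chi_{-D})+\frac{\theta\,\Xi}{\log(1/\ep)},\qquad\text{with}\quad\E^*\bigl[e^{|\Xi|/C_K}\bigr]\le C_K .
\]
By Jensen's inequality, $|\log\E^*[e^{s\Xi}]|\le sC_K\log C_K$ for $0\le s\le1/C_K$. Since $0<\alpha-a\le\ep^2$, the claim follows.
\end{proof}

We return to optimizing firms. For a price $p$ and an initial condition $\xi$, define the \emph{profile} $y$ and the normalized gross investment $\cI$ by
\[
p_t=\bar p\exp\Bigl(\frac\ep a\,y(t/D)\Bigr),\qquad\cI(\tau):=\frac{I_{D\tau}}{c\bar q}.
\]
The next result says that $\cI(\tau)$ is essentially determined by the values of $y$ near $\tau-1$.

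\begin{proposition}\label{pr:delay}
There are constants $L_0\ge2$ and $C$ with the following property. Let $K\ge1$ and $0<\eta<1$, and let $\ep$ be small in terms of $K$ and $\eta$. Let $0<\theta\le1$ and $|s|\le K$, and put $\Lambda:=[\tau-1-\eta,\tau-1+\eta]$.
\begin{enumerate}
\item[(i)] If $L_0\le L\le\tau$, $y\ge-\theta K$ on $[\tau-L,\tau+L]$ and $y\ge\theta s$ on $\Lambda$, then
\[
\log\cI(\tau)\ge\theta(s-\eta)-\ep^{L/L_0}.
\]
\item[(ii)] If $\tau\ge2$, $y\le\theta K$ on $[0,\infty)$ and $y\le\theta s$ on $\Lambda$, then
\[
\log\cI(\tau)\le\theta(s+\eta)+c^{-1}e^{C/\ep}(1+q_0/\bar q)\,\ep^{\tau/7}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take a smooth function $0\le b\le1$ supported in $\Lambda$, with $b(\tau-1)=1$ and $\|b\|_{C^2}\le C_\eta$.

(i) Let $\phi:=-K+(s+K)b$, so that $y\ge\theta\phi$ on $[\tau-L,\tau+L]$. Apply Proposition~\ref{pr:slow}(ii) to the price $P$ with profile $\theta\phi$, taking $g=C_{K,\eta}\theta/D$ and $t_1=D(\tau+L)$. On $[D(\tau-L),D\tau]$, the optimal feedback then dominates the feedback of \eqref{eq:qs} with
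\[
\chi_t=\frac\theta a\phi(t/D)-d,\qquad d:=\frac{C_{K,\eta}\theta}{\log(1/\ep)}+C\ep^{L/(2C_0\mu)-1}.
\]
Hence $\cI(\tau)\ge G'_{D\tau}$, where $Z'$ solves \eqref{eq:qs} from the actual state at time $D(\tau-L)$.

Let $Z$ start at the same time with $Z-\chi\sim\lambda$. This law is preserved up to time $D(\tau-2)$, because $\chi$ is constant until then. By Lemmas~\ref{lem:delay} and~\ref{lem:forget},
\[
|\log G_{D\tau}-\theta s+ad|\le\frac{C_{K,\eta}\theta}{\log(1/\ep)},\qquad G'_{D\tau}\ge G_{D\tau}-C_K\ep^{L/7-2}.
\]
Choose $L_0\ge\max(28,6C_0\mu)$. For small $\ep$ we have $G_{D\tau}\ge e^{-K-1}$, and (i) follows by taking logarithms.

(ii) Argue symmetrically, starting at time zero, with $\phi:=K-(K-s)b$ and Proposition~\ref{pr:slow}(i). Now $\chi_t=\theta\phi(t/D)/a+C_{K,\eta}\theta/\log(1/\ep)$. Apply the general bound of Lemma~\ref{lem:forget} to the solution starting from the actual state, for which $\E[e^{aZ_0}]=Sq_0/\bar q\le c^{-1}e^{C/\ep}q_0/\bar q$. For small $\ep$, the factor $C_K\ep^{-2}$ is absorbed in $e^{C/\ep}$.
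\end{proof}

\section{Existence, uniqueness and long-run behavior of equilibria}\label{sec:eq}

At equilibrium the profile is $y(\tau)=-\frac{a\beta}\ep\log(q_{D\tau}/\bar q)$. In terms of this function, \eqref{eq:q} becomes
\begin{equation}\label{eq:y}
y'(\tau)=R\bigl(1-e^{\ep y(\tau)/(a\beta)}\,\cI(\tau)\bigr).
\end{equation}
In particular $y'\le R$. We set $N:=2L_0+1$, $A_0:=1+\log(N+1)$ and $A:=A_0+\bar RN$.

\begin{theorem}\label{th:exist}
Under Assumption~\ref{hp:regime}, there is a unique equilibrium for each $\xi$. Its profile satisfies $y\le\max(A,y(0)+\bar RN)$, and $y(\tau)\le A$ for all large $\tau$.
\end{theorem}

\begin{proof}
\emph{Existence.} The value $y(0)$ is determined by $\xi$. Let $k$ be the constant price with profile $\max(A,y(0)+\bar RN)$. Map a function $q$ to the output generated by the price $\min(q^{-\beta},k)$. All these feedbacks are at most $W^k$. Hence, for large $M$, the map preserves the set of $M$-Lipschitz functions with $e^{-ct}\E[\xi^a]\le q_t\le M$. This set is convex, and compact for locally uniform convergence. By Proposition~\ref{pr:opt}(iii) and the Schauder--Tychonoff theorem, there is a fixed point $q$.

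Define $y$ from $q$ as above, so that \eqref{eq:y} holds. Suppose that $\tau\ge N$ and $y(\tau)>A$. Then $y$, and also the profile of the truncated price, are at least $A_0$ on $[\tau-N,\tau]$. Proposition~\ref{pr:delay}(i), with $\theta=1$, $s=K=A_0$ and $\eta=1/2$, gives $\cI\ge N+1$ on $[\tau-L_0-1,\tau-L_0]$. Integrating \eqref{eq:y} yields $y(\tau)\le y(\tau-N)-R$. Thus
\[
y(\tau)\le\max\bigl(A,\ y(\tau-N)-R\bigr),\qquad\tau\ge N.
\]
Both bounds on $y$ follow. The truncation is therefore inactive, and $q$ defines an equilibrium.

\emph{Uniqueness.} We use the argument of \cite{LL}. Any equilibrium has finite value, because $q^{1-\beta}\le q+q^{-\beta}$, $q_t\ge q_0e^{-ct}$ and $\beta c<\rho$. Adding the optimality inequalities of two equilibria gives $\int_0^\infty e^{-\rho t}(q_t^{-\beta}-\tilde q_t^{-\beta})(q_t-\tilde q_t)\dd t\ge0$. Hence $q=\tilde q$, and the controls agree by Proposition~\ref{pr:opt}(i).
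\end{proof}

\subsection{Reduction to Wright's equation}

\begin{proposition}\label{pr:red}
There is $K$, depending only on $\rho,\delta,\beta,\bar R$, such that the following holds for every $\eta>0$ and all $\ep$ small in terms of $\eta$. For each equilibrium there is $\tau_*$ such that $|y|,|y'|\le K$ on $[\tau_*-1,\infty)$, and
\begin{gather}
|\log\cI(\tau)-y(\tau-1)|\le\eta\quad\text{for }\tau\ge\tau_*,\label{eq:red1}\\
\limsup_{\tau\to\infty}|\log\cI(\tau)-y(\tau-1)|\le\eta\limsup_{\tau\to\infty}|y(\tau)|.\label{eq:red2}
\end{gather}
If $R\ge1$ and $q_0\ge(1+\eta)\bar q$, we may also require $y\le-1$ on $[\tau_*-1,\tau_*]$.
\end{proposition}

\begin{proof}
\emph{A priori bounds.} After a time shift we may assume $y\le A$. Let $\tau_1\ge2$ be a time after which the last term in Proposition~\ref{pr:delay}(ii) is at most $\ep$. On $[\tau_1,\infty)$ we then have $\log\cI\le A+1$, so $|y'|\le K_1:=\bar Re^{A+2}$.

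Put $A_1:=2+2K_1+\bar RL_0$. Suppose that $\tau\ge\tau_1+2$ and $y(\tau)\le-A_1$. Then $y\le-2$ on $[\tau-2,\tau]$, so $\log\cI(\tau)\le-1$ by Proposition~\ref{pr:delay}(ii), and $y'(\tau)\ge R/2$. Hence there is a first $\tau_2\ge\tau_1+2$ with $y(\tau_2)\ge-A_1$, and $y\ge-A_1$ afterwards. Set $K:=\max(A,A_1)$ and $\tau_*:=\tau_2+L_0$.

\emph{Proof of \eqref{eq:red1}.} Apply both parts of Proposition~\ref{pr:delay} with $\theta=1$, bound $K+1$, a small tolerance $\eta'$, and $s=y(\tau-1)\mp K\eta'$. The error is at most $(K+1)\eta'+\ep$.

\emph{Proof of \eqref{eq:red2}.} By \eqref{eq:red1}, we may assume $\limsup|y|<1$. Take any $\theta$ with $\limsup|y|<\theta\le1$, and shift time so that $|y|\le\theta$. With $L=\tau$, the last terms in Proposition~\ref{pr:delay} vanish as $\tau\to\infty$. Taking $s=\mp1$ gives $|\log\cI|\le2\theta$ for large $\tau$, and hence $|y'|\le C\theta$. A second application, with $s=y(\tau-1)/\theta\mp C\eta'$, bounds the left-hand side of \eqref{eq:red2} by $(C+1)\eta'\theta$. Now let $\theta$ decrease to $\limsup|y|$.

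\emph{Excess output.} Let $\kappa:=\log(q_0/\bar q)\ge\log(1+\eta)$. Then $y(0)=-a\beta\kappa/\ep$, so $y\le A$ holds without any shift. Since $R\ge1$ implies $c\ge\ep^3$, we may take $\tau_1=C(\ep^{-1}+\kappa)/\log(1/\ep)$. For small $\ep$, uniformly in $\kappa$,
\[
y(\tau_1+2)\le-a\beta\kappa/\ep+\bar R(\tau_1+2)<-A_1 .
\]
Hence $y(\tau_2)=-A_1$, and $y\le-A_1+\bar RL_0\le-1$ on $[\tau_2,\tau_*]$.
\end{proof}

We now state the facts about \eqref{eq:wright} that we need. Its phase space is $C([-1,0])$, and we write $y_{[\tau]}:=y(\tau+\cdot)$ for the state at time $\tau$. A periodic solution is \emph{slowly oscillating} if it is positive for more than one unit of time, then negative for more than one unit, and then repeats.
\begin{enumerate}
\item[(W1)] If $0<R<\pi/2$, the equation $y'=-Ry(\cdot-1)$ is exponentially stable, and every solution of \eqref{eq:wright} tends to zero \cite{Wright,BCKN,BJ}. Consequently, zero attracts compact sets uniformly, and it is the only solution of either equation that is bounded on $\R$.
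\item[(W2)] If $R>\pi/2$, equation \eqref{eq:wright} has a slowly oscillating periodic solution $\gamma$, unique up to translation \cite[Theorem~1.1]{Jaq}. Its orbit $\Gamma$ is asymptotically stable and attracts every solution with strictly negative initial data. This is the theorem of Kaplan and Yorke \cite{KY}, whose attracting annulus, bounded by slowly oscillating periodic orbits, reduces to one orbit by uniqueness.
\end{enumerate}

\subsection{The stable case}

\begin{theorem}\label{th:stable}
Let $\rho,\delta,\beta>0$ and $0<R_0<\pi/2$. There is $\ep_0>0$ such that, if $2-\ep_0<a<2$ and $0<R\le R_0$, then for every $\xi$ the equilibrium output $\widehat q_t$ converges to $\bar q$, and the law of $X_t$ converges weakly to the stationary law.
\end{theorem}

\begin{proof}
Suppose that the first claim fails. Then there are $\ep_n\to0$, $R_n\to R_\infty\in[0,R_0]$ and equilibria with $\theta_n:=\limsup|y_n|\in(0,K]$. We may assume $\theta_n\to\theta$. By \eqref{eq:y} and \eqref{eq:red2},
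\[
y_n'(\tau)=R_n\bigl(1-e^{y_n(\tau-1)+r_n(\tau)}\bigr),\qquad\limsup_{\tau\to\infty}|r_n(\tau)|=o(\theta_n).
\]
A bounded $C^1$ function approaches each of its upper and lower limits along times at which its derivative tends to zero. We can therefore choose $\tau_n$ with $|y_n(\tau_n)|/\theta_n\to1$ and $y_n'(\tau_n)=o(R_n\theta_n)$. We take $\tau_n$ so large that $|y_n|\le2\theta_n$ and $|r_n|=o(\theta_n)$ uniformly on $[\tau_n-n,\infty)$.

By the Arzel\`a--Ascoli theorem, a subsequence of $y_n(\tau_n+\cdot)/\theta_n$ converges to a bounded function $\psi$ on $\R$. It satisfies
\[
\psi'(\tau)=-R_\infty\frac{e^{\theta\psi(\tau-1)}-1}\theta,\qquad|\psi(0)|=1,\qquad\psi(-1)=0,
\]
where the fraction is read as $\psi(\tau-1)$ if $\theta=0$. If $R_\infty=0$, then $\psi$ is constant, which is impossible. If $R_\infty>0$, this contradicts (W1). Hence $\widehat q_t\to\bar q$.

For any $\kappa>1$, the feedback thus eventually lies between $W^{\bar p/\kappa}$ and $W^{\kappa\bar p}$. By \eqref{eq:contr} and \eqref{eq:scale}, the corresponding diffusions converge in law to the stationary law dilated by $\kappa^{\mp1/\ep}$. Letting $\kappa\downarrow1$ concludes the proof.
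\end{proof}

\subsection{The cyclical case}
Fix $R_0>\pi/2$, and let $\gamma,\Gamma$ be given by (W2) for the parameter $R_0$. We say that an equilibrium \emph{$\eta$-follows} $\gamma$ if, for every sufficiently large $\tau$, there is a phase $s$ such that
\[
|y(\tau+r)-\gamma(s+r)|+|\log\cI(\tau+r)-\gamma(s+r-1)|\le\eta,\qquad0\le r\le1/\eta .
\]
If $\eta$ is small in terms of $R_0$, neither the price nor the gross investment of such an equilibrium converges.

\begin{theorem}\label{th:cycles}
Let $\rho,\delta,\beta,\eta>0$ and $R_0>\pi/2$. There is $\ep_0>0$ such that the following holds if $2-\ep_0<a<2$ and $|R-R_0|<\ep_0$.
\begin{enumerate}
\item[(i)] For every $\xi$ with $\E[\xi^a]\ge(1+\eta)\bar q$, the equilibrium $\eta$-follows $\gamma$.
\item[(ii)] There is a periodic equilibrium with non-constant price, and it $\eta$-follows $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
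Take $\bar R=R_0+1$. Let $K$ be as in Proposition~\ref{pr:red}, enlarged so that $|\gamma|,|\gamma'|\le K-1$. We consider the forced equation
\begin{equation}\label{eq:forced}
y'(\tau)=R_0\bigl(1-e^{y(\tau-1)}\bigr)+f(\tau),\qquad|f|\le\eta'.
\end{equation}
By continuous dependence on bounded intervals, an equilibrium $\eta$-follows $\gamma$ provided that, for large $\tau$, it satisfies \eqref{eq:red1} and \eqref{eq:forced} with small enough errors and its state is close enough to $\Gamma$.

\emph{Proof of (i).} Choose $d>0$ small, so that the closed $d$-neighborhood of $\Gamma$ lies in its basin of attraction. Let $\mathcal K$ be the set of $K$-Lipschitz states bounded by $K$ that either lie in this neighborhood or are everywhere at most $-1$. This set is compact. By (W2) there is $n\ge1$ such that all unforced solutions from $\mathcal K$ are within $d/2$ of $\Gamma$ at times in $[n,2n]$. For small $\eta'$, the solutions of \eqref{eq:forced} from $\mathcal K$ are within $d$ of $\Gamma$ at those times.

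By Proposition~\ref{pr:red} and \eqref{eq:y}, if $\ep_0$ is small, the equilibrium satisfies \eqref{eq:forced} after $\tau_*$, and $y_{[\tau_*]}\in\mathcal K$. Then $y_{[\tau_*+n]}\in\mathcal K$ as well. By induction, $y_{[\tau]}$ is within $d$ of $\Gamma$ for all $\tau\ge\tau_*+n$.

\emph{Proof of (ii), Step 1: profiles on the whole line.} Let $\mathcal Y$ be the set of $K$-Lipschitz functions $\R\to[-K,K]$, which is compact for locally uniform convergence. For $y\in\mathcal Y$, run the optimal feedback from a time $t_0$, starting from the stationary law of the constant profile $-K$. By comparison, the law at time $t$ increases stochastically as $t_0\downarrow-\infty$, and it stays below the stationary law of the constant profile $K$. The limits $m_t$ are the marginals of an optimal path, and they are periodic if $y$ is. Let $\cI[y]$ be the corresponding normalized gross investment.

By \eqref{eq:contr}, the approximating path and the limit path can be coupled so that $\E|X_t^\ep-(X'_t)^\ep|\le M\,\E[Y^\ep_{t-t_0}]$, which tends to zero. The functions $x^{a-1}w^p(t,x)$ are locally equi-Lipschitz in $x$ and bounded by $M(1+x^a)$. Hence the gross investments converge locally uniformly in time, and uniformly in $y$. By Proposition~\ref{pr:opt}(iii), the map $y\mapsto\cI[y]$ is continuous for locally uniform convergence. Proposition~\ref{pr:delay}, applied from the remote past, gives
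\begin{equation}\label{eq:line}
\sup_{y\in\mathcal Y}\ \sup_{\tau\in\R}\,|\log\cI[y](\tau)-y(\tau-1)|\to0\qquad\text{as }\ep\to0 .
\end{equation}

\emph{Step 2: a return map.} Normalize $\gamma$ so that $\gamma(0)=0$ and $\gamma<0$ on $[-1,0)$. The zeros of $\gamma$ are simple, and $\gamma_{[0]}$ is the only state in $\Gamma$ at an upward zero. Let $\mathcal C$ be the compact convex set of $K$-Lipschitz states $\varphi$ with $\varphi(0)=0$ and $\|\varphi-\gamma_{[0]}\|_\infty\le d$.

For small $d$, the unforced solutions from $\mathcal C$ stay in any prescribed neighborhood of $\Gamma$, and they converge to $\Gamma$ uniformly. In particular, their zeros recur with bounded gaps and have slopes bounded away from zero. We can thus fix integers $j$ and $n$ such that their $j$-th upward zero $T$ lies in $(2,n-1)$, and $\|y_{[T]}-\gamma_{[0]}\|_\infty\le d/2$.

Let $\mathcal B$ be the closed ball of radius $\eta'$ in $C([0,n])$. For small $\eta'$ and all $(\varphi,f)\in\mathcal C\times\mathcal B$, the solution of \eqref{eq:forced} from $\varphi$ stays near $\Gamma$ on $[0,n]$, with $|y|,|y'|\le K$ and simple zeros. Its $j$-th upward zero $T\in(1,n)$ depends continuously on $(\varphi,f)$, and $y_{[T]}\in\mathcal C$.

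\emph{Step 3: the fixed point.} Let $\tilde y$ be the $T$-periodic extension of $y|_{[0,T]}$. It belongs to $\mathcal Y$, because $y(0)=y(T)=0$. Define
\[
\tilde f(\tau):=R\bigl(1-e^{\ep\tilde y(\tau)/(a\beta)}\cI[\tilde y](\tau)\bigr)-R_0\bigl(1-e^{\tilde y(\tau-1)}\bigr),\qquad0\le\tau\le n .
\]
By \eqref{eq:line}, $\tilde f\in\mathcal B$ if $\ep_0$ is small. The map $(\varphi,f)\mapsto(y_{[T]},\tilde f)$ of $\mathcal C\times\mathcal B$ into itself is continuous. Its range is relatively compact, since $\tilde f$ is a continuous function of $\tilde y\in\mathcal Y$. By Schauder's theorem it has a fixed point.

At the fixed point we have $y=\tilde y$ on $[-1,T]$. Hence $\tilde y$ solves \eqref{eq:y} with $\cI=\cI[\tilde y]$ on $[0,T]$, and by periodicity on $\R$. It follows that $\bar q\exp(-\ep\tilde y(t/D)/(a\beta))$ and $\int x^a\dd m_t$ are bounded solutions on $\R$ of the same equation \eqref{eq:q}. Since $c>0$, they coincide. Thus $\xi\sim m_0$ generates an equilibrium of period $DT$. Its profile has simple zeros and stays near $\Gamma$, which proves (ii).
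\end{proof}

\begin{corollary}
For all $\rho,\delta,\beta>0$ there is a non-empty open set of pairs $(a,\sigma)$ for which the equilibrium price fails to converge for an open and dense set of initial laws. Here the laws on $(0,\infty)$ with a finite moment of order $a$ carry the topology of weak convergence.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:cycles}(i) with a small $\eta<1$. The set of laws with $\int x^a\dd m>2\bar q$ is open, by lower semicontinuity. It is dense, because it contains $(1-1/n)m+\delta_n/n$ for any $m$ and all large $n$.
\end{proof}

\subsection{Economic interpretation}
Near Zipf's law, most output comes from rare and very large firms, and output decays at the small rate $c$. By Lemma~\ref{lem:back}, the firms that replace it are those that have grown steadily for a time close to $D$. Their present weight depends on the price when this growth began, because firms of ordinary size are the ones that invest most relative to their capacity. A high price therefore produces a wave of investment only after the lag $D$. In the meantime output keeps falling, and the response overshoots. The number $R$ is the gain of this loop: it is the product of $\beta$, the long-run elasticity of supply $a/(2-a)$, the rate $c$ and the lag $D$.

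The threshold does not involve $\rho$, which only affects how close to $2$ the exponent $a$ must be. The cycles need no aggregate shock and no failure of coordination, since the equilibrium is unique and maximizes the potential.

Our results are confined to $a$ near $2$ and bounded $R$, so that $\zeta-1=O(\ep^2/\log(1/\ep))$. They do not cover the critical value $R=\pi/2$, and above it they do not identify the initial laws whose equilibria converge. Whether cycles persist as $a\uparrow2$ for a fixed $\zeta>1$ remains open.

\begin{thebibliography}{99}
\bibitem{ABLLM} Y.~Achdou, F.~J. Buera, J.-M. Lasry, P.-L. Lions, B.~Moll. Partial differential equation models in macroeconomics. \emph{Philos. Trans. R. Soc. A} 372, 2014.
\bibitem{AZ} P.~K. Asea, P.~J. Zak. Time-to-build and cycles. \emph{J. Econom. Dynam. Control} 23, 1999.
\bibitem{Axtell} R.~L. Axtell. Zipf distribution of U.S. firm sizes. \emph{Science} 293, 2001.
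\bibitem{BCKN} B.~B\'anhelyi, T.~Csendes, T.~Krisztin, A.~Neumaier. Global attractivity of the zero solution for Wright's equation. \emph{SIAM J. Appl. Dyn. Syst.} 13, 2014.
\bibitem{BN} J.~Benhabib, K.~Nishimura. The Hopf bifurcation and the existence and stability of closed orbits in multisector models of optimal economic growth. \emph{J. Econom. Theory} 21, 1979.
\bibitem{BR} J.~Benhabib, A.~Rustichini. Equilibrium cycling with small discounting. \emph{J. Econom. Theory} 52, 1990.
\bibitem{BJ} J.~B. van den Berg, J.~Jaquette. A proof of Wright's conjecture. \emph{J. Differential Equations} 264, 2018.
\bibitem{CFFG} A.~Calvia, S.~Federico, G.~Ferrari, F.~Gozzi. Existence and uniqueness results for a mean-field game of optimal investment. arXiv:2404.02871.
\bibitem{CLLP} P.~Cardaliaguet, J.-M. Lasry, P.-L. Lions, A.~Porretta. Long time average of mean field games. \emph{Netw. Heterog. Media} 7, 2012.
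\bibitem{CP} P.~Cardaliaguet, A.~Porretta. Long time behavior of the master equation in mean field game theory. \emph{Anal. PDE} 12, 2019.
\bibitem{CG} V.~M. Carvalho, B.~Grassi. Large firm dynamics and the business cycle. \emph{Amer. Econ. Rev.} 109, 2019.
\bibitem{Cirant} M.~Cirant. On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations} 266, 2019.
\bibitem{FS} W.~H. Fleming, H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. Springer, 2006.
\bibitem{GLLM} X.~Gabaix, J.-M. Lasry, P.-L. Lions, B.~Moll. The dynamics of inequality. \emph{Econometrica} 84, 2016.
\bibitem{Hofer} F.~H\"ofer. Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639, 2026.
\bibitem{HMC} M.~Huang, R.~P. Malham\'e, P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
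\bibitem{Jaq} J.~Jaquette. A proof of Jones' conjecture. \emph{J. Differential Equations} 266, 2019.
\bibitem{Kalecki} M.~Kalecki. A macrodynamic theory of business cycles. \emph{Econometrica} 3, 1935.
\bibitem{KY} J.~L. Kaplan, J.~A. Yorke. On the stability of a periodic solution of a differential delay equation. \emph{SIAM J. Math. Anal.} 6, 1975.
\bibitem{LL} J.-M. Lasry, P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{Luttmer} E.~G.~J. Luttmer. Slow convergence in economies with firm heterogeneity. Federal Reserve Bank of Minneapolis, Working Paper 696, 2012.
\bibitem{Masoero} M.~Masoero. On the long time convergence of potential MFG. \emph{NoDEA} 26, 2019.
\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26, 1978.
\bibitem{Wright} E.~M. Wright. A non-linear difference-differential equation. \emph{J. Reine Angew. Math.} 194, 1955.
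\end{thebibliography}

\end{document}
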